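# Pairwise Potential Fields without Local Minima for a Separated Robotic Swarm to Pass through a Smooth Workspace

Claude

*Autonomous unpublished manuscript*

**Abstract**—Artificial potential fields are a simple way to drive a robotic swarm through a corridor or a doorway, but their local minima can trap it. This paper removes the local minima without changing the form of the method. The workspace is any compact connected domain in $\mathbb R^n$ with smooth boundary, and robots are removed on reaching an exit region. One single-robot potential and one symmetric pair barrier are constructed such that, for every number $M$ of robots, the total potential has no local minimum with all robots outside the exit. For robots of diameter $d$, the barrier has range $R=(1+\varepsilon)(d+\ell)$, where $\ell$ is the largest path distance between two conflicting positions. For small robots in a fixed workspace, the range can be $d+O(d^3)$. From almost every initial state with separation at least $R$, all robots leave without collision. This holds for saturated single integrators and for damped double integrators. For single integrators with smooth saturation and speed limits at least $v$, the passing time is $O((L+MR)/(\varepsilon v))$, where $L$ is the path diameter of the workspace. Among separated states with a fixed wall clearance, the exceptions to this bound have measure exponentially small in a controller gain. Two examples show that circular barriers can fail and that some separation margin is necessary.

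**Index Terms**—Distributed control, robotic swarm, artificial potential field, navigation function, local minima, virtual tube.

## I. Introduction

Large robotic swarms often have to pass through corridors, windows and doors [2]. The artificial potential field (APF) method [3] is attractive for this task. Each robot descends the sum of three terms, which attract it to the exit, repel it from the walls and repel it from nearby robots. No communication, identifiers or memory are needed. The sum is also an energy, so it certifies safety even for robots with inertia. The weakness of the method is its *local minima*. In a swarm, the robots can block one another much as grains block a hopper [4].

Quan, Gao and Bai [1] address this problem in a *curve virtual tube*. Their idea is to examine the foremost robot. If no force on it points backward, it cannot be at rest. For this they require that the wall barrier never increases along the tube direction. Such a barrier cannot become infinite on a wall that this direction runs into, so the argument does not cover a narrowing tube. The modified controller used in their experiments is not a gradient, and its convergence is not proved there. A later design for narrow tubes adds a centralized density feedback [5]. This leaves a basic question. *Can the three terms be chosen so that a swarm of any size has no local minimum, however the passage bends, branches or narrows?*

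For one robot, *navigation functions* [6] and *harmonic potentials* [7] remove spurious minima, and navigation functions also work for damped mechanical systems [8]. Applying the existence theorem of [6] to the joint configuration space gives no control over which robots interact. The multi-robot construction in [9] is centralized and assumes a disc-shaped workspace. The decentralized designs in [10]–[12] steer each robot to its own destination. To my knowledge, none of these works gives a common short-range pairwise energy that is free of local minima for a crowd in a narrow passage.

*Centralized motion planning* shows that initial separation matters. For unlabeled discs of diameter $d$ in a simple polygon, a separation of $2d$ makes planning feasible and is sometimes necessary [13], [14]. Smaller separations can be traded against wall clearance [15].

This paper answers the question affirmatively by extending the foremost-robot argument of [1]. Straight cross sections are replaced by the level sets of a semiconcave progress function. The circular core of the pair barrier is given a corner where two robots are level with each other. Every force on the foremost robot then points forward. Finally, the corners are smoothed by a soft minimum, which can create only unstable equilibria. Semiconcave functions and soft minima are standard tools. For the former and their use in feedback design, see [16], [17]. The volume argument for the passing time is in the spirit of Rantzer's density criterion [18].

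The contributions are the following.

1. In every compact connected smooth workspace, a pairwise potential is constructed that has no local minimum before the exit, for any swarm size (Theorem 1). Its range is $(1+\varepsilon)(d+\ell)$ in general and $d+O(d^3)$ for small robots.
2. Almost every swarm separated by this range passes through, with unequal speeds or masses (Theorem 2). For smoothly saturated single integrators and a sufficiently sharp potential, the time is linear in the swarm size outside an exponentially small set of initial states (Theorem 3).
3. In one tube, all barriers with a circular core in a prescribed range of sizes have local minima (Proposition 1). For small robots, the relative separation margin cannot in general be smaller than order $d^3$, while order $d^2$ suffices (Proposition 2).

Section II formulates the problem, and Section III gives preliminaries. Section IV presents the controller and the main results. Section V contains the two examples, and Section VI concludes. The longer proofs are in the appendices.

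## II. Problem Formulation

### A. Robot Model

The swarm consists of $M$ robots with positions $p_i\in\mathbb R^n$, $n\ge2$, and safety radius $r_{\rm s}$. Put $d=2r_{\rm s}$. Two robots *conflict* if $|p_i-p_j|\le d$. Robot $i$ computes a vector $f_i$, and the swarm obeys one of the models

$$\dot p_i=f_i\min\{1,\,v_i/|f_i|\},\tag{1}$$

$$\dot p_i=v_if_i\big/\sqrt{1+|f_i|^2},\tag{2}$$

$$m_i\ddot p_i=f_i-k_i\dot p_i.\tag{3}$$

The positive constants $v_i,m_i,k_i$ may differ between robots. Model (1) is the saturated integrator of [1], and (2) is a smooth version of it. In model (3) the force is not saturated.

### B. Workspace Model

**Assumption 1.** The workspace $\mathcal D\subset\mathbb R^n$ is a compact connected domain with $C^\infty$ boundary. The exit $\mathcal G$ is a compact domain with smooth boundary $\Sigma$, and its interior meets that of $\mathcal D$.

Let $b$ be the signed distance to $\partial\mathcal D$, positive inside. The robots must keep $b(p_i)>\rho$ for a given $\rho\ge0$. Let $\operatorname{dist}_{\mathcal D}$ be the shortest-path distance in $\mathcal D$, let $L$ be its maximum, and put

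$$\ell=\max\{\operatorname{dist}_{\mathcal D}(p,q):p,q\in\mathcal D,\ |p-q|\le d\}.$$

Fix $\varepsilon\in(0,1]$. Two settings are considered.

- **Setting A (any robot size).** The set $\mathcal D$ is the region allowed to the robot centres, $\rho=0$, and $R=(1+\varepsilon)(d+\ell)$.
- **Setting B (small robots).** Here $0\le\rho\le r_{\rm s}$, $d\le\sqrt\varepsilon\,d_*$, and $R=(1+\varepsilon)d$. The length $d_*>0$, specified in Section IV, depends only on $\mathcal D$ and $\mathcal G$. The choice $\varepsilon=(d/d_*)^2$ gives $R=d+d^3/d_*^2$.

**Remark 1.** The workspace may contain obstacles and dead ends. In Setting A it may also have passages that admit only one robot. For a virtual tube, $\mathcal G$ covers the part beyond the finishing line. If $\mathcal D$ has reach $r>d/2$, meaning that every point closer than $r$ to $\mathcal D$ has a unique nearest point in it, then $\ell\le2r\arcsin(d/2r)\le\pi d/2$ [19].

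### C. Problem Formulation

**Assumption 2.** A robot is removed as soon as it reaches $\mathcal G$.

**Assumption 3.** Initially $p_i\notin\mathcal G$, $b(p_i)>\rho$ and $|p_i-p_j|\ge R$ for all $i\ne j$.

An APF controller has the form

$$V_M=\sum_i u(p_i)+\sum_{i<j}\psi(p_i,p_j),\qquad f_i=-\nabla_{p_i}V_M,\tag{4}$$

where the sums run over the robots still present. Let $\mathcal X_M$ be the set of configurations with all $b(p_i)>\rho$ and $V_M<\infty$.

**Definition 1.** The pair $(u,\psi)$ is a *swarm navigation potential of range $R$* if the following hold.

1. The function $u$ is smooth on $\{b>\rho\}$ and tends to $+\infty$ as $b\downarrow\rho$.
2. The function $\psi:\mathcal D\times\mathcal D\to[0,\infty]$ is symmetric, continuous, and smooth where finite. It is infinite for $|p-q|\le d$ and zero for $|p-q|\ge R$.
3. For every $M$, all critical points of $V_M$ in $\mathcal X_M$ are nondegenerate. At each one with no robot in $\operatorname{int}\mathcal G$, the Hessian has a negative eigenvalue.

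Every configuration in $\mathcal X_M$ is safe, and every configuration satisfying Assumption 3 lies in $\mathcal X_M$.

**Swarm passing through problem.** Under Assumptions 1–3, construct a swarm navigation potential of range $R$, and show that (4) takes all robots to $\mathcal G$ from almost every initial state.

## III. Preliminaries

### A. Soft Minimum

For $\delta>0$, the soft minimum of functions $F_1,\dots,F_k$, called its *entries*, is

$$\operatorname{smin}_\delta\{F_j\}=-\delta\log\Big(\frac1k\sum_je^{-F_j/\delta}\Big).$$

It lies between $\min F_j$ and $\min F_j+\delta\log k$. Let $\mathbb E$ and $\operatorname{Cov}$ refer to the probability weights proportional to $e^{-F_j/\delta}$. Differentiation gives

$$\nabla\operatorname{smin}_\delta=\mathbb E\,\nabla F,\qquad\nabla^2\operatorname{smin}_\delta=\mathbb E\,\nabla^2F-\frac1\delta\operatorname{Cov}(\nabla F).\tag{5}$$

### B. Barrier Function

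Given $\mu>0$, fix a nonincreasing function $B$ that equals $+\infty$ on $(-\infty,0]$ and is smooth on $(0,\infty)$, with $B(g)=\mu/g$ for $0<g\le\mu/2$ and $B(g)=0$ for $g\ge\mu$. Then $e^{-B/\delta}$ is smooth on $\mathbb R$. For some constant $C$, on $(0,\infty)$,

$$C^{-1}(1+B)^2\le1+|B'|\le C(1+B)^2,\qquad|B''|\le C(1+B)^3.\tag{6}$$

### C. Progress Function

Given a finite set $\mathcal A$ of waypoints and numbers $H_a\ge0$ and $\tau>0$, put

$$h_a(p)=H_a+\frac{|p-a|^2}{2\tau},\qquad h=\min_{a\in\mathcal A}h_a.$$

A waypoint $a$ is *active* at $p$ if $h_a(p)=h(p)$. The vector $X=-\nabla h_a(p)=(a-p)/\tau$ is then called a *forward direction* at $p$.

**Lemma 1.** Under Assumption 1, let $0<\eta\le1/20$. There exist $\mathcal A$, $H_a$, $\tau$ and $0<\beta\le\tau/16$ such that $b$ is smooth on $\{|b|\le\beta\}$ and every forward direction at every $p\in\mathcal D$ satisfies:

- (i) $|X|<1+\eta$;
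- (ii) $|X|>1-\eta$ if $p\notin\operatorname{int}\mathcal G$;
- (iii) $X\cdot\nabla b(p)>\eta/16$ if $b(p)\le\beta$.

*Proof.* See Appendix A. □

Property (i) and the inequality $h(q)\le h_a(q)$ give, for $p,q\in\mathcal D$,

$$|h(q)-h(p)|\le(1+\eta)\operatorname{dist}_{\mathcal D}(p,q),\tag{7}$$

$$X\cdot(p-q)\ge h(q)-h(p)-\frac{|p-q|^2}{2\tau}.\tag{8}$$

By compactness, (i) also holds in a neighbourhood of $\mathcal D$. For any $\mu>0$, mollification therefore gives a smooth function $\tilde h$ with

$$|\tilde h-h|\le\mu,\qquad|\nabla\tilde h|\le1+\eta\qquad\text{on }\mathcal D.\tag{9}$$

## IV. Distributed Swarm Control without Local Minima

Apply Lemma 1 with $\eta=\varepsilon/20$ in Setting A. In Setting B, apply it with $\eta=1/20$ and define $d_*=\beta$. In both settings write $N=|\mathcal A|$ and $c=\varepsilon/320$.

### A. Gap Functions for Avoiding Conflict

For a nonincreasing function $\Theta$ and a waypoint $a$, define

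$$s_a(p,q)=\tilde h(p)+\tilde h(q)-2h_a(p),\qquad g_a(p,q)=|p-q|-\Theta\big(s_a(p,q)\big).$$

When $a$ is active at $p$, the number $s_a(p,q)$ approximates the lead $h(q)-h(p)$ of $p$ over $q$. Thus two robots must keep a larger distance when they are level than when one is clearly ahead.

**Lemma 2.** In either setting, one can choose $0<\mu\le\beta/2$, a function $\tilde h$ as in (9), and a smooth nonincreasing $\Theta$ with $d\le\Theta\le R-\mu$, with the following properties. Let $p,q\in\mathcal D$ satisfy $h(p)\le h(q)$, and let $a$ be active at $p$ with forward direction $X$.

- (i) The number $g_a(p,q)$ is the largest of the $2N$ gaps $g_{a'}(p,q)$ and $g_{a'}(q,p)$, $a'\in\mathcal A$.
- (ii) If $p\notin\operatorname{int}\mathcal G$ and $0<g_a(p,q)<\mu$, then

$$X\cdot\nabla_pg_a\ge c,\qquad|\nabla_pg_a|\le8,\qquad h(q)-h(p)\le2R.$$

*Proof.* See Appendix B. □

### B. Swarm Controller Design

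Call a polynomial $w$ *small* if $0<w<1$, $|\nabla w|<1/10$ and $\|\nabla^2w\|<1$ on $\mathcal D$. It is used only to make critical points nondegenerate. For $0<\delta\le1/4$, the controller is (4) with

$$u(p)=\underbrace{\operatorname{smin}_\delta\{h_a(p):a\in\mathcal A\}+w(p)}_{\text{exit approaching}}+\underbrace{B\big(b(p)-\rho\big)}_{\text{workspace keeping}},\tag{10}$$

$$\psi(p,q)=\underbrace{\operatorname{smin}_\delta\big\{B(g_a(p,q)),\,B(g_a(q,p)):a\in\mathcal A\big\}}_{\text{robot avoidance}}.\tag{11}$$

Since $\rho+\mu\le\beta$ and $d\le\Theta\le R-\mu$, conditions 1 and 2 of Definition 1 hold.

**Remark 2.** A robot needs only the map, its own position and the positions of the robots within distance $R$. It does not need to know $M$. The gain $1/\delta$ determines how sharply the corners are rounded.

### C. Stability Analysis

Two robots are *in contact* if the largest of their $2N$ gaps is less than $\mu$. Robot $i$ is *leading* if $p_i\notin\operatorname{int}\mathcal G$ and $h(p_i)\le h(p_j)$ for every robot $j$ in contact with it. The next lemma shows that the force on a leading robot can fail to point forward only where the potential is strongly concave.

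**Lemma 3.** There is a constant $C$, independent of $M$, $\delta$, the small polynomial $w$ and the configuration in $\mathcal X_M$, with the following properties. For each robot $i$ there are a number $Y_i\in[1,1+V_M]$, a matrix $A_i$ and a positive semidefinite matrix $Q_i$ such that

$$\nabla^2_{p_i}V_M=A_i-Q_i/\delta,\qquad|f_i|\le CY_i^2,\qquad\|A_i\|\le CY_i^3.\tag{12}$$

If robot $i$ is leading and $X$ is a forward direction at $p_i$, there are a vector $f_i^*$ and a number $P_i\ge\max\{1,Y_i^2/C\}$ such that

$$X\cdot f_i^*\ge cP_i,\qquad|f_i^*|\le8P_i,\qquad|f_i-f_i^*|^2\le C\operatorname{tr}Q_i.\tag{13}$$

*Proof.* See Appendix C. □

The main result follows from Lemmas 1–3.

**Theorem 1.** Under Assumption 1, in Setting A or B, there is $\delta_0>0$ such that, for every $\delta<\delta_0$ and a suitable small polynomial $w$, the functions (10) and (11) form a swarm navigation potential of range $R$. In particular, for every $M$, the function $V_M$ has no local minimum in $\mathcal X_M$ with all robots outside $\mathcal G$.

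*Proof.* See Appendix D. □

**Theorem 2.** Under Assumptions 1 and 2, let the swarm obey (1), (2) or (3), with $f_i$ given by a swarm navigation potential. Every motion starting in $\mathcal X_M$ is safe for all time. For Lebesgue-almost every initial state with positions in $\mathcal X_M$ and outside $\mathcal G$, all robots reach $\mathcal G$ in finite time. This includes almost every state satisfying Assumption 3. For model (3), the state includes the velocities.

*Proof.* See Appendix E. □

### D. Passing Time

**Theorem 3.** Under Assumptions 1 and 2, in Setting A or B, use model (2) with (10), (11), any small $w$, and speeds $v_i\in[v_-,v_+]$. Fix a wall clearance $\nu>0$. There are $\delta_1,\kappa>0$ such that the following holds for every $M$, every $\delta<\delta_1$ and every

$$T\ge T_0=4\times10^4\,\frac{L+MR}{\varepsilon v_-}.$$

Among the initial states satisfying Assumption 3 and $b(p_i)\ge\rho+\nu$, those for which some robot is still present at time $T$ have Lebesgue measure at most $e^{-\kappa T/\delta}$. The constants $\delta_1$ and $\kappa$ may depend on $\mathcal D,\mathcal G,d,\rho,\varepsilon,\nu$ and $v_\pm$.

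*Proof.* See Appendix F. □

**Remark 3.** Suppose all robots must pass through a set of diameter at most $d/2$. Their passage times then differ by at least $d/(2v_+)$, so every controller needs time at least $(M-1)d/(2v_+)$. Linear growth in $M$ is therefore optimal for single-file passages. No optimality is claimed for wide exits.

## V. Two Examples

### A. Failure of Circular Barriers

Enlarging a circular barrier does not replace the change of shape in (11).

**Proposition 1.** For every $K\ge1$ there is a straight planar tube $\mathcal D$, with its exit at one end and $\ell\le\sqrt5\,d$, with the following property. Let $u$ be continuous on $\operatorname{int}\mathcal D$ and tend to $+\infty$ at the boundary. Let $\psi:\mathcal D\times\mathcal D\to[0,\infty]$ be continuous, and finite exactly when $|p-q|>d_0$, for some $d_0\in[d,Kd]$. Then $V_2$ has a local minimum with both robots outside $\mathcal G$.

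In the same tube, Theorem 1 gives a swarm navigation potential of range less than $3.3d$.

*Proof.* Put $\lambda_k=1.2^kd/1.6$ for $k=0,1,\dots$, and keep finitely many $k$ so that the intervals $[1.6\lambda_k,1.92\lambda_k]$ cover $[d,Kd]$. Let $\mathcal D=\{|y|\le\phi(x)\}$, where $\phi$ is smooth, positive and 2-Lipschitz. Around well-separated points $x_k$, let

$$\phi(x)=\lambda_k-2|x-x_k|\qquad\text{for }|x-x_k|\le\lambda_k/4,$$

with the apex rounded off above height $0.96\lambda_k$. End the tube on both sides with long pieces of constant width and convex caps. Clamping a segment vertically into $\mathcal D$ multiplies its length by at most $\sqrt5$, so $\ell\le\sqrt5\,d$.

Choose $k$ with $1.6\lambda_k\le d_0\le1.92\lambda_k$. The $k$th bulge has two pockets, $y>\lambda_k/2$ and $y<-\lambda_k/2$. Consider the configurations with one robot in each pocket and $|p-q|>d_0$. They form a nonempty open set.

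A robot can leave a pocket only through its base. Each point of the base is within $\lambda_k\sqrt{1/16+9/4}<d_0$ of every point of the opposite pocket. Hence $V_2$ tends to infinity at the whole boundary of this open set, and it attains a minimum inside. □

### B. Necessity of a Separation Margin

**Proposition 2.** Let $\mathcal D$ be the unit disc, let $\mathcal G$ be the concentric disc of radius $1/2$, and let $\rho=0$. For a sequence $d\to0$, there is a nonempty open set of configurations with separation greater than $(1+d^3/300)d$ from which no conflict-free motion brings any robot to $\mathcal G$.

*Proof.* For large $M$, choose $d$ so that $M\theta_0+d^3/40=2\pi$, where $\theta_0=2\arcsin(d/2)$. Write $|p_i|=1-y_i$, and suppose that all $y_i\le d^2/4$.

Let two robots that are consecutive in angular order have angular gap $\theta$, and put $z=y_i+y_j$. Absence of conflict gives

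$$d^2<(y_i-y_j)^2+4|p_i||p_j|\sin^2\frac\theta2\le\frac{d^2z}4+4\Big(1-\frac z2\Big)\sin^2\frac\theta2.$$

Thus $2\sin(\theta/2)>d\sqrt{1+z/4}\ge d(1+z/10)$, and so $\theta\ge\theta_0+dz/10$. Summing around the circle gives $\sum_iy_i\le d^2/8$. By continuity, if all $y_i$ start below $d^2/4$, none ever reaches that value.

Since $M\le2\pi/d$, the inscribed regular $M$-gon has side at least

$$d+\frac{d^4\cos(\pi/M)}{80\pi}>d+\frac{d^4}{300}.$$

All interior configurations sufficiently close to it have the stated property. □

## VI. Conclusion

In a compact connected smooth workspace with a common exit, local minima are not inherent in short-range pairwise potential fields. A suitably shaped barrier removes them for every swarm size, and almost every separated swarm passes through. For small robots, the swarm may start almost in contact.

The results are existence theorems, and the required gain $1/\delta$ may be very large. Noise, force limits and individual destinations are not treated. The exact order of the necessary relative margin, between $d^3$ and $d^2$, remains open.

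## Appendix A: Proof of Lemma 1

In a collar of $\partial\mathcal D$, the function $b$ is smooth, $|\nabla b|=1$, and $\|\nabla^2b\|\le\Gamma$ for some $\Gamma$. Fix $a_0\in\operatorname{int}\mathcal D\cap\operatorname{int}\mathcal G$. For small $\tau$, put

$$\zeta=\eta/4,\qquad\beta=\zeta\tau/2,\qquad\mathcal D'=\{b\ge\zeta\tau\}.$$

Then $\mathcal D'$ is a smooth domain containing $a_0$. Pushing along the normals retracts $\mathcal D$ onto $\mathcal D'$. This moves points by at most $\zeta\tau$ and at most doubles path lengths. Hence the path distance $H(a)$ from $a$ to $a_0$ within $\mathcal D'$ is at most $2L$. It is also continuous.

First allow every point of $\mathcal D'$ as a waypoint, with $H_a=H(a)$. Let $a$ minimize $h_a(p)$, and put $r=|p-a|$. Comparison with the retraction of $p$ gives $r^2\le4L\tau+\zeta^2\tau^2$. Thus $r\to0$ uniformly as $\tau\to0$.

*(i)* Move $a$ along a smooth unit-speed curve in $\mathcal D'$ with initial direction $e$. Since $H$ grows at rate at most one, minimality gives $(p-a)\cdot e\le\tau$.

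If $a$ is interior, or if $(p-a)\cdot\nabla b(a)\ge0$, the direction of $p-a$ is allowed, so $r\le\tau$. Otherwise $a\in\partial\mathcal D'$, and the tangential part of $p-a$ has length at most $\tau$. By Taylor's formula, its normal part has length

$$-(p-a)\cdot\nabla b(a)\le b(a)-b(p)+\Gamma r^2/2\le\zeta\tau+\Gamma r^2/2.$$

In all cases $r\le(1+\zeta)\tau+\Gamma r^2/2$. For small $\tau$ this gives $|X|=r/\tau\le1+2\zeta<1+\eta$.

*(ii)* If $p\notin\operatorname{int}\mathcal G$ and $\tau$ is small, then $a\ne a_0$. Move $a$ a length $s$ along a shortest path to $a_0$. Minimality gives

$$0\le-s+\frac{2rs+s^2}{2\tau}.$$

Letting $s\to0$ yields $|X|\ge1$.

*(iii)* If $b(p)\le\beta$, then

$$\zeta\tau/2\le b(a)-b(p)\le\tau X\cdot\nabla b(p)+2\Gamma\tau^2.$$

So $X\cdot\nabla b(p)>\zeta/4=\eta/16$ for small $\tau$.

Fix such a $\tau$, and let $\mathcal A_k$ be a finite $1/k$-net of $\mathcal D'$. Suppose $p_k\to p$, and waypoints $a_k\in\mathcal A_k$ active at $p_k$ converge to $a$. By continuity, $a$ minimizes $h_a(p)$ over $\mathcal D'$. The inequalities (i)–(iii) are strict, and each is required on a compact set of points $p$. Therefore they hold for $\mathcal A=\mathcal A_k$ when $k$ is large. □

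## Appendix B: Proof of Lemma 2

Each $s_{a'}(p,q)$ and $s_{a'}(q,p)$ is at most $\tilde h(p)+\tilde h(q)-2h(p)=s_a(p,q)$. Since $\Theta$ is nonincreasing, (i) follows.

For parameters $0<\Lambda\le2$ and $s_1>0$ specified below, let

$$\Theta(s)=d+\mu+\Lambda(s_1-s)\qquad\text{for }-2\mu\le s\le s_1.$$

Extend $\Theta$ smoothly to $\mathbb R$, levelling it off on both sides, so that

$$-\Lambda\le\Theta'\le0,\qquad d\le\Theta\le d+2\mu+\Lambda(s_1+2\mu).\tag{14}$$

Under the hypotheses of (ii), write $s=s_a(p,q)$ and $e=(p-q)/|p-q|$. By (9), $s$ differs from $h(q)-h(p)$ by at most $2\mu$. In particular $s\ge-2\mu$. Moreover,

$$\nabla_pg_a=e+|\Theta'(s)|\big(2X+\nabla\tilde h(p)\big).$$

Lemma 1 gives $|\nabla_pg_a|\le1+6(1+\eta)\le8$ and

$$X\cdot\nabla_pg_a\ge X\cdot e+(1-3\eta)|\Theta'(s)|\,|X|.\tag{15}$$

*Setting A.* Define $\ell_\mu$ like $\ell$, with $d+2\mu$ in place of $d$. By compactness, $\ell_\mu\to\ell$ as $\mu\to0$. Take

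$$\Lambda=1+8\eta,\qquad s_1=(1+\eta)\ell_\mu+2\mu.$$

The upper bound in (14) tends to $d+(1+8\eta)(1+\eta)\ell<R$, so it is at most $R-\mu$ for small $\mu$.

If $s>s_1$, then (7) forces $|p-q|>d+2\mu$, while $\Theta(s)\le d+\mu$. This contradicts $g_a<\mu$. Hence $s\in[-2\mu,s_1]$, and (15) gives

$$X\cdot\nabla_pg_a\ge|X|\big((1+8\eta)(1-3\eta)-1\big)\ge\eta\ge c.$$

Also $h(q)-h(p)\le s_1+2\mu\le R$.

*Setting B.* Put $\sigma=\sqrt\varepsilon$, so that $d/\tau\le\sigma/16$. Take $\Lambda=\sigma$ and $s_1=\sigma d/2$. The upper bound in (14) tends to $(1+\varepsilon/2)d$. Choose $\mu\le\sigma d/8$ small enough that this bound is at most $R-\mu$.

Since $|p-q|<R\le2d$, inequality (8) gives

$$X\cdot e\ge\frac{h(q)-h(p)}{2d}-\frac\sigma{16}.$$

If $s\le s_1$, the last term of (15) is at least $0.8\sigma$. If $s>s_1$, then $h(q)-h(p)\ge\sigma d/4$. In both cases $X\cdot\nabla_pg_a\ge\sigma/16\ge c$. Finally, (8) gives $h(q)-h(p)\le(1+\eta)R+R^2/(2\tau)\le2R$. □

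## Appendix C: Proof of Lemma 3

All derivatives are taken with respect to $p_i$, and $C$ may increase from line to line.

Apart from $w$, each term of $V_M$ involving $p_i$ is a soft minimum of at most $2N$ nonnegative entries. The wall term has one entry. A pair term with $|p_i-p_j|\ge R$ has zero entries with zero derivatives and can be ignored. The robots are more than $d$ apart, so at most $J=2+(1+2R/d)^n$ terms remain. Infinite entries contribute nothing to (5), because $e^{-B/\delta}$ is flat at zero.

The gaps have bounded first and second derivatives where $p,q\in\mathcal D$ and $|p-q|\ge d$. By (6), every finite entry $F$ satisfies

$$|\nabla F|\le C(1+F)^2,\qquad\|\nabla^2F\|\le C(1+F)^3.$$

Let $F_*$ be a smallest entry of a term. The weight of $F$ is at most $e^{-(F-F_*)/\delta}$, and $(1+t)^ke^{-t/\delta}$ decreases for $t\ge0$ when $k\le3$ and $\delta\le1/4$. Therefore

$$\mathbb E|\nabla F|\le C(1+F_*)^2,\qquad\mathbb E\|\nabla^2F\|\le C(1+F_*)^3.\tag{16}$$

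The weight of $F_*$ is at least $1/(2N)$, so

$$|\mathbb E\nabla F-\nabla F_*|^2\le2N\operatorname{tr}\operatorname{Cov}(\nabla F).\tag{17}$$

With the maximum and the sums taken over these terms, define

$$Y_i=1+\max F_*,\qquad A_i=\nabla^2w+\sum\mathbb E\nabla^2F,\qquad Q_i=\sum\operatorname{Cov}(\nabla F).$$

All terms of $V_M$ are nonnegative, so $Y_i\le1+V_M$. Equations (5) and (16) give (12).

Now let robot $i$ be leading, and let $a$ be the active waypoint belonging to $X$. A smallest entry of the attraction term is $h_a$. By Lemma 2(i), a smallest entry for a robot $j$ in contact with $i$ is $B(g_j)$, where $g_j=g_a(p_i,p_j)\in(0,\mu)$. For a robot not in contact, the smallest entry and its gradient vanish. Summing over the contacts, set

$$f_i^*=X-\nabla w+|B'(b-\rho)|\nabla b+\sum_j|B'(g_j)|\nabla g_j,$$

$$P_i=1+|B'(b-\rho)|+\sum_j|B'(g_j)|.$$

The wall contribution is present only where $b<\rho+\mu\le\beta$.

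By Lemmas 1 and 2, each of the vectors $X-\nabla w$, $\nabla b$ and $\nabla g_j$ that occurs has norm at most $8$ and inner product at least $c$ with $X$. This proves the first two inequalities in (13).

Since $f_i^*=-\nabla w-\sum\nabla F_*$, inequality (17) and the Cauchy–Schwarz inequality give $|f_i-f_i^*|^2\le2NJ\operatorname{tr}Q_i$. Finally, $h$ is bounded on $\mathcal D$, so (6) gives $P_i\ge Y_i^2/C$. □

## Appendix D: Proof of Theorem 1

Consider a critical point with no robot in $\operatorname{int}\mathcal G$. A robot $i$ with the smallest value of $h$ is leading, and $f_i=0$. Since $|X|\le2$, (13) gives

$$C\operatorname{tr}Q_i\ge|f_i^*|^2\ge\frac{c^2P_i^2}4\ge\frac{c^2Y_i^4}{4C^2}.$$

By (12),

$$\operatorname{tr}\nabla^2_{p_i}V_M\le nCY_i^3-\frac{c^2Y_i^4}{4C^3\delta}.$$

As $Y_i\ge1$, this is negative when $\delta<\delta_0=\min\{1/4,\,c^2/(4nC^4)\}$. The Hessian of $V_M$ then has a negative eigenvalue, for every $M$ and every small $w$.

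It remains to choose $w$. At most some number $\bar M$ of robots fit in $\mathcal D$. Let $w$ range over the nonempty open set of small polynomials of degree at most $2\bar M$. For a vector $\xi$, the polynomial

$$p\mapsto\xi\cdot(p-p_i)\prod_{j\ne i}|p-p_j|^2$$

has gradient zero at each $p_j$, $j\ne i$, and gradient a positive multiple of $\xi$ at $p_i$. Hence the map $(x,w)\mapsto\nabla V_M(x)$ is a submersion. By the parametric form of Sard's theorem, zero is a regular value of $\nabla V_M$ for almost every $w$. One $w$ therefore works for all $M\le\bar M$. □

## Appendix E: Proof of Theorem 2

*(i) Safety.* The function $V_M$ is bounded below, and its sublevel sets are compact subsets of $\mathcal X_M$. Under (1) or (2), $\dot V_M=-\sum f_i\cdot\dot p_i\le0$. Under (3), the energy $V_M+\frac12\sum m_i|\dot p_i|^2$ has derivative $-\sum k_i|\dot p_i|^2$. The flow $\Phi_t$ without removal is therefore defined for all $t\ge0$ and stays in $\mathcal X_M$. Removing a robot leaves a state of finite energy.

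*(ii) First arrival.* Suppose no robot ever reaches $\mathcal G$. By LaSalle's invariance principle, the trajectory approaches the set of equilibria. These are isolated, so it converges to one of them. This equilibrium has no robot in $\operatorname{int}\mathcal G$, so its Hessian $\mathsf H$ is nonsingular and has a negative eigenvalue.

The vector field is smooth near the equilibrium. For (1) and (2), its linearization is $-\mathsf D\mathsf H$ with $\mathsf D$ positive and diagonal. This matrix is similar to $-\mathsf D^{1/2}\mathsf H\mathsf D^{1/2}$, so it is hyperbolic with a positive eigenvalue.

For (3), the eigenvalues solve $\det(\lambda^2\mathsf M+\lambda\mathsf K+\mathsf H)=0$, where $\mathsf M$ and $\mathsf K$ are the mass and damping matrices. Positive damping and nonsingularity of $\mathsf H$ exclude roots on the imaginary axis. The least eigenvalue of $\lambda^2\mathsf M+\lambda\mathsf K+\mathsf H$ is negative at $\lambda=0$ and positive for large $\lambda$, so there is a positive root.

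In each case the local stable manifold has measure zero. The states considered lie in countably many backward images of such manifolds. Backward flow maps are locally Lipschitz where defined, so these states form a null set.

*(iii) Later arrivals.* Use induction on $M$. If robot $i$ arrives first, the state $z$ at that time lies in the hypersurface $Z_i=\{p_i\in\Sigma\}$. Call $z$ bad if another robot is on $\Sigma$, or if the remaining robots are outside $\mathcal G$ and fail to pass from their current state.

By induction and Fubini's theorem, the bad states are null in $Z_i$. The map $(z,t)\mapsto\Phi_{-t}(z)$ is locally Lipschitz between spaces of equal dimension, so it maps null sets to null sets. Hence the initial states leading to a bad $z$ form a null set. □

## Appendix F: Proof of Theorem 3

Let $C$ be the constant of Lemma 3. Call a time *regular* if $C\operatorname{tr}Q_i\le(c/4)^2$ for every robot present, and *irregular* otherwise. Below, $C_1,C_2,\dots$ are positive constants independent of $M\le\bar M$, $\delta$, $w$ and $T$.

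*(i) A late swarm has much irregular time.* At a regular time, (13) shows that a leading robot satisfies

$$X\cdot f_i\ge cP_i/2,\qquad\sqrt{1+|f_i|^2}\le10P_i.$$

Since $h\le h_a$ with equality at $p_i$, it follows that

$$\frac{\mathrm d}{\mathrm dt}h(p_i)=-X\cdot\dot p_i\le-\gamma,\qquad\gamma=\frac{cv_-}{20},$$

wherever the derivative exists. For any robot at any time, this derivative is at most $2v_+$.

Let $h_{(1)}\le\dots\le h_{(m)}$ be the values of $h$ at the $m$ robots present, and put

$$W=\max_{1\le j\le m}\Big(h_{(j)}-\min_{\mathcal D}h+3R(m-j)\Big).$$

Then $W\ge0$, and (7) gives $W(0)\le3(L+MR)$. The function $W$ is Lipschitz between removals and does not increase at a removal.

If $j$ attains the maximum, then either $j=1$ or $h_{(j-1)}\le h_{(j)}-3R$. By Lemma 2(ii), robots in contact differ in $h$ by at most $2R$. Every robot with value $h_{(j)}$ is therefore leading.

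Thus, at each time, $W$ equals one of the finitely many functions $h(p_i)-\min h+3Rk$, with robot $i$ leading. Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. Hence $\dot W\le-\gamma$ at almost every regular time, and $\dot W\le2v_+$ almost everywhere.

Suppose a robot remains at time $T\ge T_0$, and let $T_{\rm irr}$ be the measure of the irregular times in $[0,T]$. Then

$$0\le3(L+MR)-\gamma(T-T_{\rm irr})+2v_+T_{\rm irr}.$$

Since $\gamma=\varepsilon v_-/6400$, one has $3(L+MR)\le\gamma T/2$. Therefore

$$T_{\rm irr}\ge\frac{\gamma T}{2(\gamma+2v_+)}.\tag{18}$$

*(ii) Irregular time expands volume.* For the initial states considered,

$$V_M\le\bar M\Big(\max_{\mathcal D}h+\log N+1+B(\nu)\Big).$$

Neither motion nor removal increases the potential. By (12), $|f_i|$ and $\|A_i\|$ are bounded along these trajectories, independently of $\delta$.

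Let $S_i$ be the Jacobian of the saturation in (2) with respect to $f_i$. It is symmetric, with eigenvalues between $v_-(1+|f_i|^2)^{-3/2}$ and $v_+$. The divergence of the closed-loop vector field thus satisfies

$$\operatorname{div}=\sum_i\operatorname{tr}\big(S_i(Q_i/\delta-A_i)\big)\ge\frac1{C_1\delta}\sum_i\operatorname{tr}Q_i-C_1.$$

Define $\mathcal J_T(x)=\exp\int_0^T\operatorname{div}\,\mathrm dt$ along the trajectory from $x$, using at each time the robots then present. By (18), every late initial state satisfies

$$\mathcal J_T(x)\ge\exp\Big(\frac T{C_2\delta}-C_1T\Big).\tag{19}$$

*(iii) The total expansion is bounded.* Let $|\mathcal D|$ be the volume of $\mathcal D$ and $|\Sigma|$ the area of $\Sigma$. Integrating over the states in $\mathcal X_M$ with all robots outside $\mathcal G$, we claim that

$$\int\mathcal J_T(x)\,\mathrm dx\le\big(|\mathcal D|+v_+|\Sigma|T\big)^M.\tag{20}$$

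The proof is by induction on $M$, with both sides equal to one for $M=0$. On the states with no arrival by time $T$, Liouville's formula gives $\mathcal J_T=\det D\Phi_T$. The flow is injective, so these states contribute at most $|\mathcal D|^M$.

Suppose instead that robot $i$ arrives first, at time $t\le T$ and at the point $z\in\Sigma$, while the others have configuration $y$. As in Appendix E, simultaneous arrivals form a null set. The map $(t,z,y)\mapsto x=\Phi_{-t}(z,y)$ has Jacobian determinant of absolute value

$$\frac{|\dot p_i\cdot n_\Sigma|}{\mathcal J_t(x)}\le\frac{v_+}{\mathcal J_t(x)},$$

where $n_\Sigma$ is the unit normal. Also $\mathcal J_T(x)=\mathcal J_t(x)\mathcal J_{T-t}(y)$. By the area formula and the induction hypothesis, all states with an arrival contribute at most

$$Mv_+|\Sigma|\int_0^T\big(|\mathcal D|+v_+|\Sigma|(T-t)\big)^{M-1}\mathrm dt=\big(|\mathcal D|+v_+|\Sigma|T\big)^M-|\mathcal D|^M.$$

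This proves (20).

For $T\ge T_0$ and $M\le\bar M$, the right side of (20) is at most $e^{C_3T}$. By (19), the late initial states have measure at most

$$\exp\Big((C_1+C_3)T-\frac T{C_2\delta}\Big).$$

The theorem follows with $\kappa=1/(2C_2)$ and $\delta_1=\min\{\delta_0,\,\kappa/(C_1+C_3)\}$. □
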